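# Activation-Adjacent Normalization in the Near Field: The Cost in Readout Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network with layer normalization (LN) or root mean square normalization (RMSNorm) next to its activation can approximate any given one-hidden-layer MLP. Known constructions push the features far from the origin and magnify the normalized result, which takes a readout of size $\varepsilon^{-1/2}$ for error $\varepsilon$. We ask how much magnification is unavoidable for ReLU networks when width is unrestricted. With normalization before the activation, the answer is of order $1$, $\log^{1/3}(1/\varepsilon)$, or $\log^{1/2}(1/\varepsilon)$, and we determine which case holds for every scalar target. With RMSNorm after the activation, the worst-case order is again $\log^{1/2}(1/\varepsilon)$, already for $|x_1|+|x_2|$. With LN after the activation, four times the path norm of the target suffices, at every accuracy and in every dimension. Centering therefore gives an advantage that no amount of width can give to RMSNorm. We also prove that $\varepsilon^{-1/2}$ cannot be improved at any fixed width.

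## 1 Introduction

Universal approximation theorems place no limit on the size of the weights. Bounding a norm of the weights gives a finer theory, which distinguishes architectures even when their width is unlimited (Barron, 1993; Bach, 2017; Ongie et al., 2020). We apply this viewpoint to LN (Ba et al., 2016) and RMSNorm (Zhang & Sennrich, 2019).

Ni et al. (2026) insert one of these layers after the activation of a shallow MLP (activation-normalized, AN) or before it (preactivation-normalized, PN). They recover the original function by a far-field construction. Added coordinates move the features away from the origin, so that normalization sends them to a small, almost flat cap of the sphere. The readout then enlarges the cap.

The enlargement has a natural measure. A normalized vector of width $d$ has length $\sqrt d$, so a readout $\mathbf v$ acts as a unit readout would on a sphere of **radius**

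$$R=\sqrt d\,\|\mathbf v\|_2 .$$

This is also the factor by which root-mean-square noise at the readout can be amplified. In Ni et al. (2026), appending a large value $M$ gives $R\asymp M$ and error at best $O(M^{-2})$. Appending $r$ bounded values gives $R\asymp\sqrt r$ and error $O(r^{-1})$. Both mechanisms thus guarantee error $\varepsilon$ at radius $O(\varepsilon^{-1/2})$.

*Is the far field necessary, or can a wide enough normalized network reproduce an MLP at bounded radius?*

For ReLU, the answer depends on the architecture and on the *creases* of the target, the hyperplanes across which its gradient jumps. Neurons that build a crease also bend the normalization scale. A crease along which that scale varies must be corrected at each of about $\log(1/\varepsilon)$ length scales. Sections 4 and 5 balance these two effects. Section 6 shows that centering after the activation can cancel the bending, and Section 7 treats width and noise. Table 1 lists the results.

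**Table 1.** Least radius for error $\varepsilon$ on a fixed nonconstant target, with $L=\log(1/\varepsilon)$. The last three columns allow any width. The types are defined in Section 3.1 and proper crossings in Section 5.

| Architecture | Any fixed width | Type I, e.g. $\lvert x_1\rvert$ | Type II, e.g. $\lvert x_1\rvert+x_2$ | Type III, e.g. $\lvert x_1\rvert+\lvert x_2\rvert$ |
|---|---|---|---|---|
| RMS-PN, LN-PN | $\Omega(\varepsilon^{-1/2})$ | $\Theta(1)$ | $\Theta(L^{1/3})$ | $\Theta(L^{1/2})$ |
| RMS-AN | $\Omega(\varepsilon^{-1/2})$ | $\Theta(1)$ | $O(L^{1/3})$ | $O(L^{1/2})$, sharp given a proper crossing |
| LN-AN | $\Omega(\varepsilon^{-1/2})$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

## 2 Related work

Shallow ReLU networks of bounded norm and unbounded width are described by Barron or variation spaces (Barron, 1993; Bach, 2017; Savarese et al., 2019; Ongie et al., 2020). Parkinson et al. (2024) separate depths by norm in this setting. E & Wojtowytsch (2022) show that $\sigma(x_1)\sigma(x_2)$, whose creases have varying strength, is not a Barron function. Our lower bounds use a quantitative form of this obstruction. Our upper bounds use standard ridge representations, and approximation at logarithmic norm cost appears for harmonic functions in Vaishampayan & Wojtowytsch (2024).

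Ni et al. (2024) locate the nonlinearity of LN in its scaling step. Centering is often removable. Between linear layers, LN is equivalent to RMSNorm with one coordinate fewer (Ni et al., 2025), and in many architectures it can be folded into preceding weights (Jiang et al., 2023; Guo et al., 2026). Its effects on attention and on Bayesian complexity are studied by Brody et al. (2023) and Chun (2026).

The closest work is Ni et al. (2026), from which we take the four architectures and the problem of approximating a prescribed MLP. That paper minimizes width and leaves the weights free. Its LN constructions cost more than their RMSNorm counterparts. We minimize the readout and leave the width free, and find that LN after the activation is the cheapest of the four.

## 3 Notation and preliminaries

Let $\sigma(t)=\max\{t,0\}$, and let $K\subset\mathbb R^n$ be compact and convex with nonempty interior. We write $\|\cdot\|_K$ for the uniform norm on $K$ and $\|\cdot\|$ for the Euclidean norm. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $K$ and the target, but never on $\varepsilon$ or the approximating network. Throughout, $L=\log(1/\varepsilon)$.

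### 3.1 Target MLPs and their creases

The target is a function, nonconstant on $K$, of the form

$$f(\mathbf x)=b_0+\sum_{i=1}^N a_i\,\sigma(\ell_i(\mathbf x)),$$

with $\ell_i$ affine. Its path norm is $S=\sum_i|a_i|\,\|\ell_i\|_K$.

Write $\sigma(\ell)=(\ell+|\ell|)/2$ and collect terms. On $K$, the target becomes an affine function plus a combination, with nonzero coefficients, of the distances to distinct hyperplanes that meet the interior of $K$. These hyperplanes are the **creases** of $f$. Exactly one of the following holds.

- **Type I:** $f$ depends on a single linear coordinate.
- **Type II:** $f$ has at least one crease, all creases are parallel, and $f$ is not constant along them.
- **Type III:** $f$ has two nonparallel creases.

### 3.2 Normalized networks and their radius

Let $\mathbf s(\mathbf x)=\mathbf W\mathbf x+\mathbf b_1\in\mathbb R^d$ and $\Pi=I-d^{-1}\mathbf 1\mathbf 1^\top$. Set $\operatorname{RMSN}(\mathbf h)=\sqrt d\,\mathbf h/\|\mathbf h\|$ and $\operatorname{LN}(\mathbf h)=\operatorname{RMSN}(\Pi\mathbf h)$, with $0/0=0$. With readout $\mathbf v$ and $\mathbf c=\sqrt d\,\mathbf v$, the four architectures compute

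$$
\begin{aligned}
&\text{RMS-PN:}&&F=b+\frac{\langle\mathbf c,\sigma(\mathbf s)\rangle}{\|\mathbf s\|},&\qquad
&\text{LN-PN:}&&F=b+\frac{\langle\mathbf c,\sigma(\Pi\mathbf s)\rangle}{\|\Pi\mathbf s\|},\\
&\text{RMS-AN:}&&F=b+\frac{\langle\mathbf c,\sigma(\mathbf s)\rangle}{\|\sigma(\mathbf s)\|},&
&\text{LN-AN:}&&F=b+\frac{\langle\mathbf c,\Pi\sigma(\mathbf s)\rangle}{\|\Pi\sigma(\mathbf s)\|}.
\end{aligned}\tag{1}
$$

The radius is $R=\|\mathbf c\|$. Multiplying $\mathbf s$ by a positive number leaves $F$ unchanged, so a norm bound on the first layer would be vacuous. Duplicating every neuron and sharing its readout weight equally reduces $\|\mathbf v\|$ but preserves $F$ and $R$. For an architecture $\mathsf X$, define

$$R_f^{\mathsf X}(\varepsilon)=\inf\{R:\ F\text{ is an }\mathsf X\text{ network of any finite width and }\|F-f\|_K\le\varepsilon\}.$$

Let $\mathbf z(\mathbf x)$ be the vector in the denominator of (1), and call $q=\|\mathbf z\|$ the **scale**. The Cauchy–Schwarz and triangle inequalities give

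$$|F-b|\le R,\qquad |F(\mathbf x)-F(\mathbf x')|\le 2R\,\frac{\|\mathbf z(\mathbf x)-\mathbf z(\mathbf x')\|}{\max\{q(\mathbf x),q(\mathbf x')\}}.\tag{2}$$

In particular, $R_f^{\mathsf X}(\varepsilon)\gtrsim1$ for small $\varepsilon$.

**Lemma 3.1 (Comparison of architectures).** $R_f^{\text{RMS-AN}}\le R_f^{\text{RMS-PN}}\le R_f^{\text{LN-PN}}\le\sqrt2\,R_f^{\text{RMS-PN}}$.

*Proof.* An LN-PN network is an RMS-PN network with preactivation $\Pi\mathbf s$. Given an RMS-PN network, put $\tilde{\mathbf s}=(\mathbf s,-\mathbf s)$. Then $\|\sigma(\tilde{\mathbf s})\|=\|\mathbf s\|$ and $\Pi\tilde{\mathbf s}=\tilde{\mathbf s}$. The readouts $(\mathbf c,\mathbf 0)$ and $(\sqrt2\,\mathbf c,\mathbf 0)$ reproduce its function as an RMS-AN and an LN-PN network, respectively. ∎

**Remark 3.1.** The lower bounds of Sections 4 and 5 allow a numerical stabilizer, which acts in (1) as a constant neuron with zero readout weight. They also allow a coordinate-wise gain, provided it is multiplied into $\mathbf v$ when computing $R$. For PN networks this follows from $\sigma(\gamma u)=|\gamma|\,\sigma(\operatorname{sign}(\gamma)u)$.

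## 4 Preactivation-normalized networks

**Theorem 4.1 (Three growth rates).** *Let $\mathsf X$ be RMS-PN or LN-PN. As $\varepsilon\to0$,*

$$
R_f^{\mathsf X}(\varepsilon)\asymp
\begin{cases}
1&\text{if }f\text{ has type I},\\
\log^{1/3}(1/\varepsilon)&\text{if }f\text{ has type II},\\
\log^{1/2}(1/\varepsilon)&\text{if }f\text{ has type III}.
\end{cases}
$$

*Moreover, $R_f^{\mathsf X}(\varepsilon)\le C_K\,S\sqrt{\log(2+S/\varepsilon)}$ for every target and every $\varepsilon>0$, where $C_K$ depends only on $K$.*

### 4.1 Upper bounds: correcting the scale in the numerator

The construction keeps a mildly curved scale $q$ and makes the numerator approximate $fq$. Neurons with zero readout weight complete the preactivation so that its norm equals $q$ exactly.

Take $q^2=1+\kappa^2\|\mathbf x\|^2$. The slopes are then at most $\kappa$, and reading out $f$ costs $O(1/\kappa)$. The correction $f\,(q-1)$ has size $\kappa^2$ and creases of varying strength. It costs $O(\kappa)$ at each of $O(L)$ length scales. The total $1/\kappa+\kappa L$ is of order $L^{1/2}$ at its minimum.

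When all creases are parallel, slopes across them may have size one. Only the slopes along them need to be as small as $\kappa$. The total becomes $1/\kappa+\kappa^2L$, which gives $L^{1/3}$.

### 4.2 Lower bounds: a crease resists a curved scale

A **chart** for a crease $H$ is a map $(t,y)\mapsto\mathbf p+t\mathbf e+y\mathbf e'$, where $\mathbf p\in H$, the vector $\mathbf e'$ is parallel to $H$, and $\mathbf e$ is not. We require that the square $|t|,|y|\le3$ lie in $K$ and that the two segments $\{t=0,\ \tfrac12\le|y|\le3\}$ meet no other crease.

In a chart, the preactivations of an RMS-PN or RMS-AN network are $s_j=w_jt+\theta_jy+\beta_j$. Neuron $j$ is **aligned** with $H$ if $w_j\ne0$ and $|\theta_j|+|\beta_j|\le|w_j|/4$. Put

$$E=\sum_{j\text{ aligned}}w_j^2,\qquad g(y)=q(0,y),\qquad m=\max_{|y|\le1/2}g(y),\qquad T=g(\tfrac12)^2+g(-\tfrac12)^2-2g(0)^2 .$$

Thus $E$ measures the neurons available to build the crease, and $T\ge0$ measures how much the squared scale bends along it.

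**Proposition 4.2 (Crease inequality).** *Fix a chart, let $\varepsilon$ be sufficiently small, and put $Z=L^{10}$. Let $F$ be an RMS-PN or RMS-AN network with $|F-f|\le\varepsilon$ on $[-1/Z,1/Z]\times[-1,1]$. Suppose that $R\le Z$, $\|\mathbf w\|\le Z$, $g\le Z$ on $[-1,1]$, and $m\ge1/Z$. Then*

$$R\sqrt E\gtrsim m,\qquad R\sqrt E\gtrsim \frac{LT}{m},\qquad\text{and hence}\qquad R^2E\gtrsim LT.\tag{3}$$

With two nonparallel creases, the slopes that build one bend the scale along the other. For at least one of them $T\gtrsim E$, and (3) gives $R^2\gtrsim L$. For type II, the variation of $f$ along a crease forces $T\gtrsim R^{-2}$ when $E,m\lesssim1$, and (3) gives $R^3\gtrsim L$. Appendix A contains the proofs.

**Summary.** A PN network can approximate a target at bounded radius exactly when the target depends on one linear coordinate. Every other target needs one of two logarithmic rates.

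## 5 Activation-normalized RMS networks

We say that $f$ has a **proper crossing** if there are two creases $H_1,H_2$, a point $\mathbf p\in H_1\cap H_2$ in the interior of $K$, and vectors $\mathbf e_1,\mathbf e_2$ such that:

1. $H_1$ is the only crease containing the line $\mathbf p+\mathbb R\mathbf e_2$, and $H_2$ is the only one containing $\mathbf p+\mathbb R\mathbf e_1$;
2. the one-sided derivatives of $f$ at $\mathbf p$ in the four directions $\pm\mathbf e_1,\pm\mathbf e_2$ are nonzero.

An example is $|x_1|+|x_2|$ on $[-1,1]^2$. Condition 1 can be met whenever two creases intersect inside $K$. Condition 2 then holds after adding almost any linear function to $f$.

**Theorem 5.1 (Radius of RMS-AN networks).** *The upper bounds of Theorem 4.1 hold for RMS-AN networks. If $f$ has a proper crossing, then*

$$R_f^{\text{RMS-AN}}(\varepsilon)\asymp\log^{1/2}(1/\varepsilon).$$

The upper bounds follow from Lemma 3.1. The lower bound needs a new step, because $q^2$ is no longer quadratic and $q$ can grow by arbitrary factors inside $K$. However, wherever the output stays away from $b$, each burst of growth must be paid for by readout weight on newly active neurons. A network of radius $R$ can afford only $O(R^2)$ bursts along a ray. This yields a neighborhood of the crossing to which Proposition 4.2 applies. Appendix B gives the proof.

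**Summary.** Moving RMSNorm after the activation leaves the worst-case rate unchanged. In both placements the scale is convex, so additional neurons cannot undo its bending.

## 6 Adding centering: LayerNorm stays in the near field

For LN after the activation,

$$q^2=\|\sigma(\mathbf s)\|^2-d^{-1}\big(\mathbf 1^\top\sigma(\mathbf s)\big)^2 .$$

The first term is convex, and the centering term is concave. They can be made to cancel.

**Theorem 6.1 (Bounded radius for LN-AN networks).** *For every target and every $\varepsilon>0$,*

$$R_f^{\text{LN-AN}}(\varepsilon)\le4S.$$

The constant is independent of $N$, $n$ and $K$.

**Proof analysis.** The network has three blocks, and only the first is read out. This block carries the target neurons and contributes a convex quadratic $A(\mathbf x)$ to $q^2$. The second consists of many weak neurons with a large common mean. After centering, it contributes a constant minus $A+A^2/16$. The third restores $A^2/16$. The scale is then almost constant, although the target neurons need not be small compared with it. Appendix C gives the construction.

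**Summary.** On $|x_1|+|x_2|$, LN after the activation reaches every accuracy at one radius. In each of the other three architectures the radius must diverge, whatever the width.

## 7 Width lower bounds and noise amplification

### 7.1 Small radius requires large width

**Proposition 7.1 (Radius–width trade-off).** *In each of the four architectures, every network of width $d$ and radius $R$ satisfies*

$$\|F-f\|_K\gtrsim d^{-3}(1+R)^{-2}.$$

The $M^{-2}$ constructions of Ni et al. (2026) for these ReLU architectures therefore have radius of optimal order among networks of any fixed width. A logarithmic radius requires width at least $\varepsilon^{-1/3+o(1)}$. Polynomial width also suffices in Theorems 4.1 and 5.1 (Remark A.1).

### 7.2 Noise at the readout

Perturb the vector entering the readout by a vector of root mean square at most $\eta$. By Cauchy–Schwarz and its equality case, the worst resulting error is exactly $\|F-f\|_K+R\eta$.

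**Corollary 7.2 (Best error under noise).** *Suppose that $f$ has a proper crossing. As $\eta\to0$, the infimum of this error over networks of all widths has order $\eta$ for LN-AN, and order $\eta\sqrt{\log(1/\eta)}$ for the other three architectures. At any fixed width it is $\Omega(\eta^{2/3})$ for all four.*

Appendix D proves both statements of this section.

## 8 Conclusion

The far field is necessary at fixed width. With unrestricted width, its cost falls from a power of $1/\varepsilon$ to at most $\sqrt{\log(1/\varepsilon)}$. For PN networks, the creases of the target determine the exact order. Among the four architectures, only LN after the activation removes the divergence for every target.

**Limitations.** The results concern ReLU, scalar outputs and uniform error, and do not address training. A learned shift between LN and a subsequent activation is not covered. For RMS-AN networks, we have not determined the order for type II targets, or for type III targets without a proper crossing, such as $\sigma(x_1)+\sigma(x_2)$.

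## A Proofs for Section 4

By Lemma 3.1, it suffices to prove Theorem 4.1 for RMS-PN networks.

### A.1 Upper bounds in Theorem 4.1

An invertible affine change of the input preserves radii, types and $S$. In this subsection we may therefore assume that $K$ lies in the ball of radius $1/2$ about the origin. For $\boldsymbol\kappa\in(0,1]^n$, put

$$\boldsymbol\xi(\mathbf x)=(1,\kappa_1x_1,\dots,\kappa_nx_n),\qquad q=\|\boldsymbol\xi\|\ge1 .$$

An affine function $s=\beta+\mathbf w\cdot\mathbf x$ equals $\mathbf u\cdot\boldsymbol\xi$ for a unique $\mathbf u$. Define

$$\|s\|_{\boldsymbol\kappa}=\|\mathbf u\|=\Big(\beta^2+\sum_kw_k^2/\kappa_k^2\Big)^{1/2}.$$

Let $V_{\boldsymbol\kappa}(P)$ be the infimum of those $V$ for which $P$ is a uniform limit on $K$ of finite sums $\sum_j\gamma_j\sigma(s_j)$ with $\sum_j|\gamma_j|\,\|s_j\|_{\boldsymbol\kappa}\le V$. This cost is subadditive and absolutely homogeneous. Since $s=\sigma(s)-\sigma(-s)$, we have $V_{\boldsymbol\kappa}(s)\le2\|s\|_{\boldsymbol\kappa}$. Approximating integrals by sums gives

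$$V_{\boldsymbol\kappa}\Big(\int\sigma(s)\,d\mu(s)\Big)\le\int\|s\|_{\boldsymbol\kappa}\,d|\mu|(s).$$

**Lemma A.1 (Prescribing the scale).** *If $\|P-fq\|_K<\varepsilon$, then $R_f^{\text{RMS-PN}}(\varepsilon)\le V_{\boldsymbol\kappa}(P)$.*

*Proof.* By the definition of the cost, it suffices to realize $P/q$ at radius $V=\sum_j|\gamma_j|$ when $P=\sum_j\gamma_j\sigma(\mathbf u_j\cdot\boldsymbol\xi)$ is a finite sum with $\|\mathbf u_j\|=1$ and $\gamma_j\ne0$. We complete the rows to a tight frame. Put $p_j=|\gamma_j|/V$. The matrix $\mathbf B=I-\sum_jp_j\mathbf u_j\mathbf u_j^\top$ is positive semidefinite, because the subtracted matrix is positive semidefinite with trace one. The preactivation

$$\mathbf s=\Big((\sqrt{p_j}\,\mathbf u_j\cdot\boldsymbol\xi)_j,\ \mathbf B^{1/2}\boldsymbol\xi\Big)$$

satisfies $\|\mathbf s\|=q$. Take $c_j=\gamma_j/\sqrt{p_j}$ on the first block and zero on the second. Then $F=P/q$ and $\|\mathbf c\|=V$. Since $q\ge1$, the error is below $\varepsilon$. ∎

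**Remark A.1.** One may first replace $P$ by the average of $k$ independent terms $V\operatorname{sign}(\gamma_j)\sigma(\mathbf u_j\cdot\boldsymbol\xi)$, drawn with probabilities $p_j$. Both $\mathbf u_j$ and $\boldsymbol\xi/q$ are unit vectors. Symmetrization and contraction (Ledoux & Talagrand, 1991) therefore bound the expected uniform change in $P/q$ by $4V/\sqrt k$. Error $2\varepsilon$ is thus attained at radius $V$ and width $\lceil16V^2/\varepsilon^2\rceil+n+1$.

A family in $C_c^\infty(\mathbb R^n)$ is *bounded* if its members have a common compact support and common bounds on the derivatives of each order. The next representation is standard.

**Lemma A.2 (Smooth functions).** *For $G$ in a bounded family and all $\mathbf x\in\mathbb R^n$,*

$$G(\mathbf x)=G(\mathbf 0)+\nabla G(\mathbf 0)\cdot\mathbf x+\int_{\mathbb S^{n-1}\times[0,\infty)}\sigma(\mathbf w\cdot\mathbf x-\beta)\,d\mu_G(\mathbf w,\beta),$$

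*where the total variation of $\mu_G$ is bounded uniformly over the family.*

*Proof.* Fourier inversion in polar coordinates gives $G(\mathbf x)=\int_{\mathbb S^{n-1}}G_{\mathbf w}(\mathbf w\cdot\mathbf x)\,d\mathbf w$, with

$$G_{\mathbf w}(t)=(2\pi)^{-n}\operatorname{Re}\int_0^\infty\widehat G(\rho\mathbf w)\,\rho^{n-1}e^{i\rho t}\,d\rho .$$

The amplitude $\rho^{n+1}\widehat G(\rho\mathbf w)$ in $G_{\mathbf w}''$ decays rapidly with its derivatives, uniformly over the family. It vanishes to second order at $\rho=0$. Two integrations by parts give $|G_{\mathbf w}''(t)|\le C/(1+t^2)$. Now integrate over $\mathbf w$ Taylor's formula

$$G_{\mathbf w}(t)=G_{\mathbf w}(0)+G_{\mathbf w}'(0)\,t+\int_0^\infty\big[G_{\mathbf w}''(\beta)\,\sigma(t-\beta)+G_{\mathbf w}''(-\beta)\,\sigma(-t-\beta)\big]\,d\beta.\qquad∎$$

**Lemma A.3 (A crease of varying strength).** *Write $\mathbf x=(x_1,\mathbf y)$ and let $\boldsymbol\kappa=(1,\kappa,\dots,\kappa)$. For $\psi$ in a bounded family, $V_{\boldsymbol\kappa}(\psi)\le C/\kappa$. For $|t_0|\le1/2$ and every integer $J\ge1$, there is a function $P$ with*

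$$\big\|P-\psi\,|x_1-t_0|\big\|_K\le C2^{-J},\qquad V_{\boldsymbol\kappa}(P)\le C(J+1/\kappa).$$

*The constant $C$ depends only on the family.*

*Proof.* The first claim follows from Lemma A.2, since neurons with $\beta>1$ vanish on $K$.

For the second, choose a smooth $\chi\ge0$ supported in $\{\tfrac12\le|t|\le2\}$ with $\sum_{k\ge0}\chi(2^kt)=1$ for $0<|t|\le1$. The functions

$$G_k(t,\mathbf y)=\psi(t_0+2^{-k}t,\mathbf y)\,|t|\,\chi(t)$$

form a bounded family and vanish near the origin. Put

$$P=\sum_{k=0}^{J-1}2^{-k}G_k\big(2^k(x_1-t_0),\mathbf y\big)=\psi\,|x_1-t_0|\sum_{k=0}^{J-1}\chi\big(2^k(x_1-t_0)\big).$$

On $K$, the last sum lies in $[0,1]$ and equals one when $|x_1-t_0|\ge2^{1-J}$. This gives the error bound.

By Lemma A.2 and homogeneity, the $k$th term is an integral, of total variation at most $C$, of the neurons

$$\sigma\big(w_1(x_1-t_0)+2^{-k}\mathbf w'\cdot\mathbf y-2^{-k}\beta\big),\qquad (w_1,\mathbf w')\in\mathbb S^{n-1},\ \beta\ge0 .$$

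Those with $2^{-k}\beta>2$ vanish on $K$. The arguments of the others have $\|\cdot\|_{\boldsymbol\kappa}$-norm at most $4+2^{-k}/\kappa$. Summing over $k$ proves the cost bound. ∎

*The bound for all targets.* By shifting and scaling the output, assume $b_0=0$ and $S=1$. Take $\boldsymbol\kappa=(\kappa,\dots,\kappa)$, so that $V_{\boldsymbol\kappa}\le V_{\mathbf 1}/\kappa$. We have

$$fq=f+\kappa^2f\psi_\kappa,\qquad\psi_\kappa=\|\mathbf x\|^2/(1+q).$$

After multiplication by a fixed radial cutoff equal to one on $K$, the functions $\psi_\kappa$, $0<\kappa\le1$, form a bounded family.

Since $K$ has interior, the coefficients of $\ell_i$ are at most $C_K\|\ell_i\|_K$. Hence $V_{\mathbf 1}(f)\le C_K$. On $K$, each $\sigma(\ell_i)$ is zero, is $\ell_i$, or is $(\ell_i+|\ell_i|)/2$ with a zero hyperplane meeting $K$. Apply Lemma A.3 with $\kappa=1$ to each term, after a rotation. This approximates $f\psi_\kappa$ within $C_K2^{-J}$ at $V_{\mathbf 1}$-cost $C_KJ$.

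Choose $J\le C_K'\log(2+1/\varepsilon)$ with $C_K2^{-J}<\varepsilon$. Lemma A.1 gives radius at most $C_K(1/\kappa+\kappa J)$. Taking $\kappa=J^{-1/2}$ proves the general bound, including the upper bound for type III.

*Types I and II.* After a rotation, $f=f_0(x_1)+\mathbf u\cdot\mathbf y$ with $f_0$ piecewise linear, and $\mathbf u=\mathbf 0$ for type I. Take $\boldsymbol\kappa=(1,\kappa,\dots,\kappa)$ and $q_0=\sqrt{1+x_1^2}$. Then

$$fq=f_0q_0+(\mathbf u\cdot\mathbf y)\,q_0+\kappa^2f\psi_\kappa,\qquad\psi_\kappa=\|\mathbf y\|^2/(q+q_0).$$

The first term is a function of $x_1$ whose second derivative is a finite measure on $[-\frac12,\frac12]$. Taylor's formula represents it by neurons independent of $\mathbf y$, at cost $O(1)$.

We apply Lemma A.3 to the other two terms, again after a cutoff. The second costs $O(\|\mathbf u\|/\kappa)$. The third is approximated within $O(2^{-J})$ at cost $O(\kappa^2J+\kappa)$. With $J\asymp L$, Lemma A.1 gives radius

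$$O\big(1+\|\mathbf u\|/\kappa+\kappa^2J\big).$$

Take $\kappa=J^{-1/2}$ for type I and $\kappa=J^{-1/3}$ for type II. ∎

### A.2 Proof of Proposition 4.2

Near each of the two segments in the definition of a chart, $f$ equals $\alpha|t|$ plus an affine function, with $\alpha\ne0$. Call an interval $I\subset\{\frac12\le|y|\le3\}$ **regular** if

- its length is at least $1/Z$;
- $1/Z\le g\le Z$ on $I$;
- $|F-f|\le\varepsilon$ on $[-1/Z,1/Z]\times I$.

Write $\bar g_I$ for the average of $g$ over $I$.

**Lemma A.4.** *Let $\varepsilon$ be sufficiently small and $R,\|\mathbf w\|\le Z$.*

*(a) If $I$ is regular, then $R\sqrt E\ge|\alpha|\,\bar g_I$.*

*(b) If $I,I'$ are regular and have length $1/8$, then $R\sqrt E\gtrsim L\,|\bar g_I-\bar g_{I'}|$.*

*Proof.* The notation $O^*$ hides a fixed power of $L$. Let $P=\langle\mathbf c,\sigma(\mathbf s)\rangle=(F-b)q$. For $h\in[\varepsilon^{1/2},\varepsilon^{1/4}]$ and $y$ in a regular interval, we compute in two ways the quantity

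$$D_h(y)=\frac{P(h,y)+P(-h,y)-2P(0,y)}{h}.$$

*Step 1: from the target.* In both architectures, $q$ is convex and is $\|\mathbf w\|$-Lipschitz in $t$. The functions $u^2$ and $\sigma(u)^2$ have $2$-Lipschitz derivatives, so

$$q(h,y)^2+q(-h,y)^2-2g^2\le2\|\mathbf w\|^2h^2 .$$

Together with $q-g\le(q^2-g^2)/(2g)$, this gives

$$0\le\Delta:=q(h,y)+q(-h,y)-2g\le\|\mathbf w\|^2h^2/g=O^*(h^2).$$

Write $f(\pm h,y)-b=\lambda_0+(\alpha\pm\lambda_1)h$. Here $\lambda_1=O(1)$, and $|\lambda_0|\le R+\varepsilon$ by (2). The second difference of $(f-b)q$ is therefore

$$\lambda_0\Delta+h\big[(\alpha+\lambda_1)q(h,y)+(\alpha-\lambda_1)q(-h,y)\big]=2\alpha hg+O^*(h^2).$$

At the three points involved, $|P-(f-b)q|\le\varepsilon q=O^*(\varepsilon)$. Hence

$$D_h(y)=2\alpha g(y)+O^*(h+\varepsilon/h)=2\alpha g(y)+O^*(\varepsilon^{1/4}).\tag{4}$$

*Step 2: from the neurons.* Put $\zeta(u)=\sigma(1-|u|)$ and, for $w_j\ne0$, put $t_j(y)=(\theta_jy+\beta_j)/w_j$. The second difference of a ReLU is a tent function, so

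$$D_h(y)=\sum_{w_j\ne0}c_j|w_j|\,\zeta\big(t_j(y)/h\big).$$

For a neuron that is not aligned, $t_j(y)=\theta y+\beta$ with $|\theta|+|\beta|>1/4$. If $|t_j(y)|<h\le1/8$ for some $|y|\le3$, then $|\beta|\le\frac18+3|\theta|$, and so $|\theta|\ge1/32$. The set of such $y$ thus has length at most $64h$. These neurons contribute at most $64hZR\|\mathbf w\|=O^*(h)$ in total to the average of $D_h$ over $I$. By (4),

$$A_h(I):=\sum_{j\text{ aligned}}c_j|w_j|\,\frac1{|I|}\int_I\zeta\big(t_j(y)/h\big)\,dy=2\alpha\bar g_I+O^*(\varepsilon^{1/4}).\tag{5}$$

By Cauchy–Schwarz, $|A_h(I)|\le\sum_{j\text{ aligned}}|c_jw_j|\le R\sqrt E$. Since $\bar g_I\ge1/Z$, the error in (5) is at most $|\alpha|\bar g_I$ for small $\varepsilon$. This proves (a).

*Step 3: summing over length scales.* For $u\neq0$, the function $\log h\mapsto\zeta(u/h)$ increases from $0$ to $1$, and changing $u$ translates it. Thus, for nonzero $u,u'$,

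$$\int_0^\infty\big|\zeta(u/h)-\zeta(u'/h)\big|\,\frac{dh}h=\big|\log|u/u'|\big|.$$

The integrals $\int_{-3}^3\big|\log|\theta y+\beta|\big|\,dy$ are uniformly bounded when $|\theta|+|\beta|=1$. The ratio $t_j(y)/t_j(y')$ is unchanged by rescaling $t_j$. So whenever $t_j\not\equiv0$, the average of $\big|\log|t_j(y)/t_j(y')|\big|$ over $I\times I'$ is at most an absolute constant. Neurons with $t_j\equiv0$ cancel in $A_h(I)-A_h(I')$. Consequently,

$$\int_0^\infty|A_h(I)-A_h(I')|\,\frac{dh}h\lesssim\sum_{j\text{ aligned}}|c_jw_j|\le R\sqrt E .$$

The interval $[\varepsilon^{1/2},\varepsilon^{1/4}]$ has measure $L/4$ for $dh/h$. By (5), the left side is at least $\frac12|\alpha|L\,|\bar g_I-\bar g_{I'}|-O^*(\varepsilon^{1/4})$. Part (a) gives $R\sqrt E\ge|\alpha|/Z$, which absorbs the error term. This proves (b). ∎

*Proof of Proposition 4.2.* Since $g$ is convex, we may assume after reflecting $y$ that $m=g(\frac12)$. Then

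$$T\le2\big(m^2-g(0)^2\big)\le4m\big(m-g(0)\big).$$

On $[\frac12,1]$, the slope of $g$ is at least $2(m-g(0))\ge T/(2m)\ge0$. The intervals $I=[\frac12,\frac58]$ and $I'=[\frac34,\frac78]$ are therefore regular, with $\bar g_I\ge m$ and $\bar g_{I'}-\bar g_I\ge T/(8m)$. Lemma A.4 gives the first two inequalities in (3). Their product is the third. ∎

### A.3 Lower bounds in Theorem 4.1

Type I follows from (2). For the other types, let $F$ be an RMS-PN network with error at most $\varepsilon$, where $\varepsilon$ is small. We may assume $R\le L$. In any chart, $g(y)=\|y\boldsymbol\theta+\boldsymbol\beta\|$, so

$$T=\tfrac12\|\boldsymbol\theta\|^2,\qquad m^2\ge\tfrac14\|\boldsymbol\theta\|^2+\|\boldsymbol\beta\|^2,\qquad E\le\|\mathbf w\|^2.\tag{6}$$

The vectors $\mathbf w,\boldsymbol\theta,\boldsymbol\beta$ cannot all vanish, because $f$ is nonconstant on the chart.

*Type II.* Fix a chart in which $f$ varies with $y$. Then $f(t,1)-f(t,-1)$ is a nonzero constant. Rescale $\mathbf s$ so that $\|\mathbf w\|^2+\|\boldsymbol\theta\|^2+\|\boldsymbol\beta\|^2=1$.

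The mean of $q^2$ over the four points $(\pm1,\pm1)$ is one, so $q\ge1$ at one of them. Apply (2) to this point and its reflection in $y$. We obtain $1\lesssim R\|\boldsymbol\theta\|$. By (6), $T\gtrsim R^{-2}$ and $m\gtrsim1/L$. Also $E\le1$, and $g\le2$ on $[-1,1]$. Proposition 4.2 applies and gives

$$R\ge R\sqrt E\gtrsim LT/m\gtrsim L/R^2 .$$

*Type III.* Let $H_1,H_2$ be nonparallel creases. Choose $\mathbf e_1$ parallel to $H_2$ but not to $H_1$, and $\mathbf e_2$ parallel to $H_1$ but not to $H_2$. Choose $\mathbf p_i\in H_i$ in the interior of $K$ and on no other crease. When the vectors are short enough, $\mathbf p_1+t\mathbf e_1+y\mathbf e_2$ and $\mathbf p_2+t\mathbf e_2+y\mathbf e_1$ are charts.

Passing between these charts exchanges $\mathbf w$ and $\boldsymbol\theta$. Use one in which $\|\mathbf w\|\le\|\boldsymbol\theta\|$. By (6), $m>0$, and we rescale so that $m=1$. Then $\|\mathbf w\|\le2$, and $g\le3$ on $[-1,1]$, so Proposition 4.2 applies. It gives $E>0$ and $R^2E\gtrsim LT$. Since $T\ge E/2$ by (6), we conclude that $R^2\gtrsim L$. ∎

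## B Proofs for Section 5

*Proof of Theorem 5.1.* Only the lower bound remains. Use coordinates $\mathbf p+x_1\mathbf e_1+x_2\mathbf e_2$ at the proper crossing. Shorten the vectors so that the square $|x_1|,|x_2|\le3$ lies in $K$ and meets only creases through $\mathbf p$. By condition 1, $(t,y)=(x_1,x_2)$ is a chart for $H_1$, and $(t,y)=(x_2,x_1)$ is a chart for $H_2$.

Let $\mathbf u$ range over the four directions $(\pm1,0),(0,\pm1)$. By condition 2,

$$f(\rho\mathbf u)=f(\mathbf 0)+\mu_{\mathbf u}\rho\quad(0\le\rho\le3),\qquad\mu:=\min_{\mathbf u}|\mu_{\mathbf u}|>0 .$$

Let $F$ be an RMS-AN network with error at most $\varepsilon$, where $\varepsilon$ is small. We may assume $R\le L$. Put

$$\Omega_\rho=\{|x_1|+|x_2|\le\rho\},\qquad Q(\rho)=\max_{\Omega_\rho}q=\max_{\mathbf u}q(\rho\mathbf u).$$

The last equality holds because $q$ is convex.

*Step 1: a size at which the scale grows moderately.* Let $k_0=\lceil L^3\rceil$, $\delta=1/k_0$, $\rho_k=1+k\delta$ and $\eta=\mu/100$. Call an index $0\le k<k_0$ *bad for $\mathbf u$* if

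$$q(\rho_{k+1}\mathbf u)>L^2\,q(\rho_k\mathbf u).$$

If $|F(\rho_{k+1}\mathbf u)-b|<\eta$, then $|f(\rho_{k+1}\mathbf u)-b|<2\eta$. This confines $\rho_{k+1}$ to an interval of length $1/25$, so it occurs for at most $k_0/25+1$ indices.

Consider any other bad index. A neuron with $s_j(\rho_{k-1}\mathbf u)>0$ satisfies $s_j(\rho_{k+1}\mathbf u)\le2s_j(\rho_k\mathbf u)$, because $s_j$ is affine. The total contribution of these neurons to $F(\rho_{k+1}\mathbf u)-b$ therefore has absolute value at most

$$2R\,\frac{q(\rho_k\mathbf u)}{q(\rho_{k+1}\mathbf u)}\le\frac2L\le\frac\eta2 .$$

The remaining contribution has absolute value at least $\eta/2$. It comes from the neurons with $s_j(\rho_{k-1}\mathbf u)\le0<s_j(\rho_{k+1}\mathbf u)$. By Cauchy–Schwarz, the sum of $c_j^2$ over them is at least $\eta^2/4$. Each neuron meets this condition for at most two indices, so there are at most $8R^2/\eta^2$ such bad indices.

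Over all four directions, the number of bad indices is at most $4k_0/25+O(L^2)<k_0$. Hence some $\rho\in[1,2-\delta]$ satisfies $Q(\rho+\delta)\le L^2Q(\rho)$. Moreover $Q(\rho)>0$, since otherwise $F$ would be constant on $\Omega_\rho$. Rescale $\mathbf s$ so that $Q(\rho)=1$.

*Step 2: bounding the slopes.* Delete from (1) all neurons whose output vanishes on $\Omega:=\Omega_{\rho+\delta/2}$. This preserves $F$ and $q$ on $\Omega$ and does not increase $R$. Let $n_j$ be the larger of the two absolute slopes of a remaining $s_j$.

The maximum of $s_j$ over $\Omega_r$ equals $s_j(\mathbf 0)+rn_j$ and is attained at a vertex. It is positive for $r=\rho+\delta/2$, and hence at least $\delta n_j/2$ for $r=\rho+\delta$. Thus

$$\frac{\delta^2}4\sum_jn_j^2\le\sum_{\mathbf u}q\big((\rho+\delta)\mathbf u\big)^2\le4L^4 .$$

So $\|\mathbf w\|\le4L^2/\delta\le Z$ in both charts, and $q\le L^2$ on $\Omega$. Also $1/Z\le\delta/4$.

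*Step 3: some aligned neurons have substantial slope.* Let $E_1,E_2$ be the values of $E$ in the two charts. By symmetry, assume $E_2\ge E_1$. Choose $\mathbf u$ with $q(\rho\mathbf u)=1$. Since $q(\mathbf 0)\le1$, convexity gives $q(r\mathbf u)\ge1$ for $\rho\le r\le\rho+\delta/4$.

This segment lies in one of the two creases, and its transverse $1/Z$-neighborhood lies in $\Omega$. It is therefore a regular interval in that crease's chart. Lemma A.4(a) gives $R\sqrt{E_2}\gtrsim1$, and hence $E_2\gtrsim L^{-2}$.

*Step 4: these neurons bend the scale along the other crease.* Work in the chart for $H_1$. There

$$T=\sum_j\Big[\sigma\big(\beta_j+\tfrac12\theta_j\big)^2+\sigma\big(\beta_j-\tfrac12\theta_j\big)^2-2\sigma(\beta_j)^2\Big],$$

and every summand is nonnegative by convexity. A neuron aligned with $H_2$ has $|\beta_j|\le|\theta_j|/4$ and contributes $\theta_j^2$ to $E_2$. Its summand is at least

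$$\big(\tfrac12|\theta_j|+\beta_j\big)^2-2\sigma(\beta_j)^2\ge\theta_j^2/16 .$$

Hence $T\ge E_2/16$, and $m^2\ge T/2\gtrsim L^{-2}$. The rectangle $[-1/Z,1/Z]\times[-1,1]$ lies in $\Omega$, so all hypotheses of Proposition 4.2 hold. Therefore

$$R^2E_2\ge R^2E_1\gtrsim LT\gtrsim LE_2 .$$

Since $E_2>0$, we obtain $R^2\gtrsim L$. ∎

## C Proofs for Section 6

*Proof of Theorem 6.1.* Discard vanishing terms and rescale the others so that $\|\ell_i\|_K=1$. Put

$$p_i=|a_i|/S,\qquad A=\sum_ip_i\ell_i^2 .$$

*Signal block.* Use the $2N$ neurons $\sqrt{p_i}\,\sigma(\pm\ell_i)$. Their squares sum to $A$.

*Centering block.* Define a random neuron $Y$ as follows. With probability $1/2$ it is the constant $15/2$. Otherwise it is $2\sigma(\pm\ell_i-t)$, where $i$ has law $(p_i)$, the sign is uniform, and $t$ is uniform on $[-1,1]$, all independently. For $|u|\le1$,

$$\mathbb E\,\sigma(\pm u-t)=\frac{1+u^2}4,\qquad\mathbb E\,\sigma(\pm u-t)^2=\frac{1+3u^2}6 .$$

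Consequently, on $K$,

$$\mathbb EY=4+\frac A4,\qquad\mathbb EY^2=\frac{683}{24}+A,\qquad\operatorname{Var}Y=\frac{299}{24}-A-\frac{A^2}{16}.\tag{7}$$

The possible functions $Y$ are uniformly bounded and uniformly Lipschitz on $K$. By the law of large numbers on finite nets, there is a sequence $Y_1,Y_2,\dots$ whose first two empirical moments converge uniformly on $K$ to those in (7). The block consists of the neurons $D^{-1/2}Y_1,\dots,D^{-1/2}Y_D$.

*Correction block.* Let $G=\sum_i\sqrt{p_i}\,\gamma_i\ell_i$, with independent standard Gaussian $\gamma_i$. This is a random affine function, and $G(\mathbf x)$ is a centered Gaussian of variance $A(\mathbf x)$. Hence $\mathbb E\,\sigma(G)^4=\frac32A^2$. Since $\sigma(u)^4=12\int_0^\infty t\,\sigma(u-t)^2\,dt$,

$$\frac{A^2}{16}=\frac12\,\mathbb E\int_0^\infty t\,\sigma(G-t)^2\,dt .$$

The integral converges absolutely in $C(K)$, because $\mathbb E\|G\|_K^4<\infty$. Its weights are positive and can be moved inside $\sigma(\cdot)^2$ by homogeneity. So for any $\delta>0$ there are finitely many neurons whose squares sum to $A^2/16+e$, with $\|e\|_K\le\delta$. Fix such a block.

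*Assembly.* Let $\mathbf h=\sigma(\mathbf s)$ collect the three blocks, and let $D\to\infty$ with the other two blocks fixed. The width is $d=D+O(1)$. Uniformly on $K$,

$$\|\mathbf h\|^2\to A+\mathbb EY^2+\frac{A^2}{16}+e,\qquad\frac{\mathbf 1^\top\mathbf h}{\sqrt d}\to\mathbb EY .$$

By (7), $\|\Pi\mathbf h\|^2\to\frac{299}{24}+e$. The coordinate mean $\mathbf 1^\top\mathbf h/d$ tends to zero.

Put $\lambda=\sqrt{299/24}<4$ and $b=b_0$. Give the neuron $\sqrt{p_i}\,\sigma(\ell_i)$ the weight $c_i=\lambda a_i/\sqrt{p_i}$, and give all other neurons weight zero. Then $\|\mathbf c\|=\lambda S$ for every $D$, and uniformly on $K$,

$$F=b_0+\frac{\lambda(f-b_0)-(\mathbf 1^\top\mathbf c)(\mathbf 1^\top\mathbf h)/d}{\|\Pi\mathbf h\|}\ \longrightarrow\ b_0+\frac{\lambda}{\sqrt{\lambda^2+e}}\,(f-b_0).$$

Choosing first $\delta$ small and then $D$ large gives error below $\varepsilon$. ∎

## D Proofs for Section 7

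### D.1 Proof of Proposition 7.1

Let $\varepsilon=\|F-f\|_K$. Fix a segment in $K$ on which $f$ is affine and nonconstant. Each of the $d$ arguments of $\sigma$ in (1) changes sign at most once along it. So there is a subsegment, of relative length at least $1/(d+1)$, on which none changes sign. Parametrize it by $\tau\in[-1,1]$. There $f$ has a slope $\nu$ with $|\nu|\gtrsim1/d$, and

$$F=b+\frac{\langle\mathbf c',\mathbf z\rangle}{q},\qquad\mathbf z=\mathbf z_0+\tau\mathbf z_1,\qquad q=\|\mathbf z\|,\qquad\|\mathbf c'\|\le R .$$

If $\varepsilon\ge|\nu|/4$, the claim holds. Otherwise $\mathbf z$ never vanishes on $[-1,1]$, since a zero would make $F$ constant on an open interval of length one.

Rescale so that $\max q=1$. The maximum is attained at an endpoint, and $|q'|\le\|\mathbf z_1\|\le1$. By (2),

$$|\nu|\le|F(1)-F(-1)|\le4R\|\mathbf z_1\|.\tag{8}$$

Direct differentiation shows that $q^3F'$ is affine in $\tau$ and that $(q^3)''\ge3q\|\mathbf z_1\|^2$. Let $\Psi=(1-\tau^2)^3$, which vanishes at $\pm1$ together with its first two derivatives. Then $\int_{-1}^1\Psi''q^3F'=0$, and integration by parts gives

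$$\nu\int_{-1}^1\Psi\,(q^3)''=\int_{-1}^1\Psi''q^3\,(f-F)'=-\int_{-1}^1(\Psi''q^3)'\,(f-F)=O(\varepsilon).$$

Within distance $1/2$ of the maximizing endpoint we have $q\ge1/2$. Hence $\int\Psi\,(q^3)''\gtrsim\|\mathbf z_1\|^2$. With (8),

$$\varepsilon\gtrsim|\nu|\,\|\mathbf z_1\|^2\gtrsim|\nu|^3/R^2\gtrsim d^{-3}R^{-2}.\qquad∎$$

### D.2 Proof of Corollary 7.2

For the upper bounds, take $\varepsilon=\eta$ in Theorems 4.1, 5.1 and 6.1.

For the lower bounds, note that a target with a proper crossing has type III. Any network either has $\|F-f\|_K>\sqrt\eta$ or has radius at least $R_f^{\mathsf X}(\sqrt\eta)$. Its error under noise is therefore at least

$$\min\big\{\sqrt\eta,\ \eta\,R_f^{\mathsf X}(\sqrt\eta)\big\},$$

which has the stated order by (2) and Theorems 4.1 and 5.1.

At fixed width $d$, Proposition 7.1 bounds the error below by $c(1+R)^{-2}+R\eta$, with $c>0$ depending on $d$, $f$ and $K$. Minimizing over $R\ge0$ gives $\Omega(\eta^{2/3})$. ∎
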